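# Closed and free-ended plane paths on which the two-thirds power law minimizes jerk

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-thirds power law and the constrained minimum-jerk model each predict the speed of drawing along a given path. Polyakov proposed the paths on which the two predictions coincide as geometric movement primitives. He derived a differential equation that such paths must satisfy; parabolas, circles and one logarithmic spiral were its known plane solutions. This work determines, among smooth plane paths without inflection points, all closed paths and all arcs with free end conditions on which the two models coincide.

The bounded solutions of the equation that exist for all time are circles and a one-parameter family of rosettes, up to similarity. Every other solution either escapes to infinity or ends in finite time, asymptotically to the known spiral. Along every rosette the power law is the global minimizer of jerk under periodic or clamped conditions. A closed rosette with $p$ turns and $q$ curvature maxima exists if and only if $p,q$ are coprime and $15^{1/4}<q/p<2$. Thus the circle is the only simple closed path on which the models agree, and a non-circular closed path needs at least 32 turns. With free end conditions the models agree only on parabolas. The proofs rest on a second first integral of the equation.

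## Introduction

The hand slows down where its path is more curved. The two-thirds power law quantifies this: speed is proportional to curvature raised to the power $-1/3$ [1]. Equivalently, equi-affine arc is accumulated at a constant rate [2, 3]. The minimum-jerk model [4], in its form for a prescribed path [5], derives the speed from a principle of smoothness instead.

Whether these are two descriptions of the same regularity is an old question. The models were compared on ellipses and other figures in [6, 7, 8], and numerically on further curves in [9]. Huh and Sejnowski [10] treated small oscillations of curvature with $\nu$ periods per turn of the tangent. They found that minimum jerk gives a power law with exponent

$$-\frac23\cdot\frac{1+\nu^2/2}{1+\nu^2+\nu^4/15}. \tag{1}$$

This is close to $-1/3$ at the frequency $\nu=2$ of an ellipse, and equal to it at $\nu=15^{1/4}$.

Polyakov and coauthors asked for the paths on which the agreement is exact [11, 12]. They obtained a necessary condition in the form of a system of differential equations. Its known plane solutions, namely parabolas, circles and a logarithmic spiral due to Bright, were found by testing candidates. A method for solving the system was left in [12] for future work. In particular, the list of candidates does not say whether some oval close to an ellipse reconciles the two models. Nor does it single out the parabola, which is the shape found in monkey scribbling [11].

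Here both questions are answered. The closed solutions are classified and shown to be true minimizers, and parabolas are shown to be the only minimizers with free ends. The statements are given in Methods and Results, and the longer proofs are in Appendices A–D.

### Background from motor control and statement of the problem

Except in Proposition 5, a *path* is a smooth regular plane curve whose curvature never vanishes. After a reflection if necessary, a path to be drawn in time $T$ can be written as $\mathbf r(\sigma)$, $0\le\sigma\le T$, with $\mathbf r'\times\mathbf r''$ equal to a constant $\lambda>0$. Thus $\sigma$ is proportional to equi-affine arc. Primes denote derivatives with respect to $\sigma$, and dots denote derivatives with respect to time $t$.

A *timing* is a smooth function $\sigma(t)$ with $\dot\sigma>0$. The power law is the timing $\sigma=t$. The jerk cost is

$$J[\sigma]=\int_0^T\Big|\frac{d^3}{dt^3}\mathbf r(\sigma(t))\Big|^2dt .$$

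Three minimization problems are considered.

1. **Free:** $\sigma(0)=0$ and $\sigma(T)=T$.
2. **Clamped:** in addition, $\dot\sigma=1$ and $\ddot\sigma=0$ at both ends.
3. **Periodic:** the path is closed and $\sigma(t+T)=\sigma(t)+T$.

The paths on which the power law solves the first two problems form the classes $\mathcal A_{3,2}$ and $\tilde{\mathcal A}_{3,2}$ of [12], for equi-affine arc. In each of the three problems, stationarity of $\sigma=t$ implies Polyakov's system

$$\mathbf r'\cdot\mathbf r^{(6)}=0,\qquad \mathbf r'\times\mathbf r''=\lambda . \tag{2}$$

The derivation is recalled in Appendix D. Two solutions are called *similar* if they differ by a similarity of the plane and an affine change of $\sigma$.

## Methods and Results

### A second first integral

Identify the plane with $\mathbb C$ and write $\mathbf u=\mathbf r'=\rho e^{i\theta}$. The second equation in (2) gives

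$$\theta'=\lambda/\rho^2,\qquad \mathbf u''=-\kappa\,\mathbf u .$$

Here $\kappa$ is $\lambda^{2/3}$ times the equi-affine curvature. The Euclidean radius of curvature is $\rho^3/\lambda$.

**Example 1.** On an ellipse $\kappa$ is a positive constant, so $\mathbf r'\cdot\mathbf r^{(6)}=\kappa^2\rho\rho'$. This recovers the known fact that an ellipse satisfies (2) only if it is a circle. $\Box$

Consider the quantities

$$C=|\mathbf r'''|^2-2\,\mathbf r''\cdot\mathbf r^{(4)}+2\,\mathbf r'\cdot\mathbf r^{(5)},\qquad 
E=|\mathbf r^{(4)}|^2-2\,\mathbf r'''\cdot\mathbf r^{(5)} . \tag{3}$$

The first is the integral of [11, 12], since $C'=2\,\mathbf r'\cdot\mathbf r^{(6)}$. Under the power law, jerk is parallel to velocity. Therefore

$$E'=-2\,\mathbf r'''\cdot\mathbf r^{(6)}=\kappa\,C' ,$$

and $E$ is constant on solutions as well. This reduces (2) to a flow in three dimensions.

### Solutions of the planar system

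Extend a solution of (2) to its maximal interval of existence. Two kinds of ends will occur.

- At an **escaping end**, $|\sigma|\to\infty$, $|\mathbf r|\to\infty$, and the tangent direction has a limit. Both ends of a parabola are of this kind.
- At a **spiral end**, $\sigma$ has a finite limit, $|\theta|\to\infty$, and $d\log(\rho^3)/d|\theta|\to-3/\sqrt7$. The path winds into a point. Its magnifications there converge, up to rotations and reflections, to the logarithmic spiral $e^{(\beta+i)\varphi}$ with $\beta=3/\sqrt7$, which is Bright's solution.

Put $\lambda_0=\frac25\left(\frac65\right)^{3/2}$.

**Proposition 1.**

*(i) For each $\lambda\in(0,\lambda_0)$, system (2) has a bounded solution $R_\lambda$ defined on $\mathbb R$ with $C=2$ and $E=1$. It is unique up to rigid motions and shifts of $\sigma$. Its speed $\rho$ is periodic, has one maximum and one minimum per period, and is even about each of them. Moreover $3/4<\kappa<1$.*

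*(ii) Every maximal solution of (2) is a circle, or is similar to some $R_\lambda$, or has an escaping end or a spiral end. In particular, every bounded solution defined on $\mathbb R$ is a circle or is similar to some $R_\lambda$.*

The proof is in Appendices A and B. Curves similar to $R_\lambda$ will be called *rosettes*. A *lap* is an arc of a rosette between consecutive extrema of $\rho$. Let $\Theta(\lambda)$ be the angle through which the tangent turns along a lap. The corresponding angle on an ellipse is $\pi/2$.

**Proposition 2.** *The function $\Theta$ is continuous on $(0,\lambda_0)$ and satisfies*

$$\frac\pi2<\Theta(\lambda)<\frac{\pi}{15^{1/4}} .$$

*It tends to the lower bound as $\lambda\to0$ and to the upper bound as $\lambda\to\lambda_0$.*

The proof is in Appendix C.

### From candidates to minimizers

**Proposition 3.**

*(i) Suppose that a solution of (2) has $C\ge0$ and $\kappa\ge0$. On each of its arcs the power law is the unique minimizer of the clamped problem. If the solution is closed, the power law is also the unique minimizer of the periodic problem, up to a shift of time. This applies to all rosettes.*

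*(ii) The power law is stationary for the free problem if and only if the path is an arc of a parabola. It is then a minimizer.*

The proof is in Appendix D. Part (i) does not use the different sufficient condition recorded in [12]. The use of transversality conditions, on which part (ii) depends, was suggested there.

### Closed paths

The following is the main result.

**Proposition 4.** *For a closed path the following are equivalent:*

*(a) the power law is stationary for the periodic problem;*

*(b) the power law is the unique minimizer of that problem, up to a shift of time;*

*(c) the path is a circle, or a rosette with $\Theta/\pi$ rational, traversed one or more times.*

*A closed rosette that, traversed once, has rotation index $p$ and $q$ curvature maxima exists if and only if $p,q$ are coprime and*

$$15^{1/4}<\frac qp<2. \tag{4}$$

*Hence the circle is the only simple closed path satisfying (a). Every non-circular closed path satisfying (a) has rotation index at least 32, and this bound is attained.*

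*Proof.* Proposition 1(ii) shows that a closed solution is a circle or a rosette. Over one period of $\rho$, the velocity of a rosette is multiplied by $e^{2i\Theta}$, which differs from 1 by Proposition 2. So this shift of $\sigma$ acts on the curve as a rotation through $2\Theta$ about a fixed centre. The curve therefore closes exactly when $\Theta=\pi p/q$ for coprime $p,q$. It then closes for the first time after $q$ periods and $p$ turns.

Thus (a) implies (c). Proposition 3(i) shows that (c) implies (b), since a circle has $\kappa>0$ and $C=5\kappa^2\rho^2$. Clearly (b) implies (a).

By Proposition 2 the range of $\Theta$ is the whole interval $(\pi/2,\pi/15^{1/4})$, which gives (4). Finally, $q\le 2p-1$ and

$$\frac{61}{31}<15^{1/4}<\frac{63}{32}.$$

So $p\ge32$, and the pair $(p,q)=(32,63)$ occurs. $\Box$

### Arbitrary order of smoothness and dimension

For smoothness of order $n$, the first equation of (2) becomes $\mathbf r'\cdot\mathbf r^{(2n)}=0$. It was asked in [12] whether non-parabolic solutions invariant under the equi-affine group appear when $n>3$. A short argument shows that they do not.

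**Proposition 5.** *Let $n,L\ge2$, and let $\mathbf r$ be a smooth curve in $\mathbb R^L$ with $\det(\mathbf r',\dots,\mathbf r^{(L)})=1$. All equi-affine images of $\mathbf r$ satisfy $\mathbf r'\cdot\mathbf r^{(2n)}=0$ if and only if $L<2n$ and $\mathbf r$ is an equi-affine image of $(\sigma,\sigma^2/2!,\dots,\sigma^L/L!)$.*

*Proof.* Invariance means that $G\mathbf r'\cdot\mathbf r^{(2n)}=0$ for every positive definite $G$ of determinant one. Such matrices span the symmetric matrices, and $\mathbf r'\neq0$. Hence $\mathbf r^{(2n)}=0$.

The components of $\mathbf r'$ then span a space of polynomials, which has a basis with degrees $d_1<\dots<d_L\le 2n-2$. The Wronskian of this basis has degree exactly $\sum d_i-L(L-1)/2$, because its leading coefficient is a nonzero multiple of a Vandermonde determinant. The Wronskian is constant, so $d_i=i-1$. The converse is immediate. $\Box$

### Summary for plane paths

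| Path | Periodic | Clamped | Free |
|---|---|---|---|
| Parabola | not closed | yes | yes |
| Circle | yes | yes | no |
| Rosette | yes, when closed | yes | no |
| Logarithmic spiral, $\beta=\pm3/\sqrt7$ | not closed | yes | no |
| Any other path | no | only if (2) holds | no |

**Table 1.** Whether the power law minimizes jerk. Proposition 3(i) applies to the spiral because it has $C=0$ and $\kappa>0$.

## Discussion

### Consequences for the two models

No change in the shape of a non-circular oval makes the two models agree exactly, short of making it a circle. Exact agreement on a sustained, bounded, non-circular movement requires precession. A rosette resembles an ellipse, in that its equi-affine curvature varies by a factor smaller than $4/3$. In four laps, however, its axis advances in the direction of drawing by $4\Theta-2\pi$. This angle is positive and less than $5.9^\circ$.

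These results are consistent with the close agreement of the models on ellipses [6, 8]. They also show that the frequency $15^{1/4}$, visible in the approximation (1), is a sharp bound at all amplitudes.

Proposition 3(ii) gives a mathematical reason for the special role of parabolas in [11]. When speed and acceleration at the ends are left to the optimization, no other path makes the power law optimal. Affine invariance does not have to be assumed to reach this conclusion.

### Related mathematical work

Proposition 4 has the form of the Abresch–Langer classification of self-shrinking curves [13], although the equation is different. Deducing periodicity and symmetry from a uniqueness property of bounded solutions is a strategy used for fourth-order equations in [14, 15]. The equation $\mathbf u''=-\kappa\mathbf u$ makes the velocity a central-force orbit, and Lagrangians of this type are studied in [3, 16]. The monotone quantity in Appendix A is of a kind used for homogeneous cosmologies [17].

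### What remains open

Monotonicity of $\Theta$ is not proved here, so a pair $(p,q)$ could be realized by more than one rosette. The clamped minimizers among the remaining solutions of (2) are not classified. Propositions 1–4 concern jerk in the plane, and their analogues for higher orders and for space curves are not addressed.

## Appendix A. The reduced system and the ends of a solution

### Identities

Put $f=\kappa\rho$, so that $\mathbf u''=-fe^{i\theta}$. Differentiating this relation shows that (2) is equivalent to $\theta'=\lambda/\rho^2$ together with

$$\rho''=\lambda^2\rho^{-3}-f,\qquad f'''=4Vf'+2V'f,\qquad V=\tfrac34\lambda^2\rho^{-4}. \tag{A.1}$$

In particular, solutions are analytic. The same differentiation gives

$$C=f^2+2\rho'f'-2\rho f''+4\rho f\theta'^2,\qquad E=f'^2-2ff''+4Vf^2. \tag{A.2}$$

With $H=|\mathbf u'|^2+\kappa\rho^2$, substitution of $f=\kappa\rho$ yields

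$$C=\kappa^2\rho^2+2\kappa H-2\rho(\rho\kappa')',\qquad E-\kappa C=\rho^2\kappa'^2-\kappa^2H. \tag{A.3}$$

The equation for $f$ in (A.1) is Appell's classical equation for products of solutions of

$$\psi''=V\psi. \tag{A.4}$$

Thus $f$ is a quadratic form in two independent solutions of (A.4). Since $V>0$, a nonzero solution of (A.4) has at most one zero. Hence either $f\equiv0$ or $f$ has at most two zeros.

Where $\kappa>0$, introduce a new time $\tau$ and new variables by

$$d\tau=\frac{d\sigma}{\rho},\quad x=\log\kappa,\quad \ell=\log\rho,\quad g=\sqrt\kappa\,\rho,\quad h=\frac\lambda\rho,\quad \Gamma(x)=Ce^{-x}-Ee^{-2x}.$$

Variables written as subscripts denote derivatives. The first equation of (A.1) and the identities (A.3) become

$$x_\tau=y,\qquad 2y_\tau=g^2-\Gamma_x,\qquad \ell_\tau=z,\qquad z_\tau=h^2-g^2, \tag{A.5}$$

with the constraint

$$H=z^2+g^2+h^2=y^2+\Gamma(x). \tag{A.6}$$

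The following consequences will be used:

$$z=\rho',\quad \theta_\tau=h,\quad g_\tau=g\left(z+\tfrac y2\right),\quad h_\tau=-hz,\quad H_\tau=g^2y,\quad H\ge2\lambda e^{x/2}. \tag{A.7}$$

Conversely, (A.5) preserves (A.6). A solution of both gives a curve on which the first expression in (A.3) is constant, and so gives a solution of (2).

### The ends

**Lemma A.1.** *A maximal solution with no escaping end and no spiral end is defined on $\mathbb R$, has $E>0$, and has $\kappa$ positive and bounded.*

*Proof.* Consider the right end; the left end is treated by reversal and reflection. Near the end, $f$ does not change sign. There are three cases.

*Case 1: $\kappa\le0$ from some $\sigma_0$ on.* Choose a vector $\mathbf e$ with $\mathbf e\cdot\mathbf u(\sigma_0)=1$ and $\mathbf e\cdot\mathbf u'(\sigma_0)=0$. Then $\mathbf e\cdot\mathbf u\ge1$ afterwards, so $\rho$ is bounded below and $V$ is bounded. By (A.4) and (A.1), the solution cannot cease to exist at a finite $\sigma$. Also $\mathbf e\cdot\mathbf r\to\infty$, and the increasing angle $\theta$ is bounded. The end is escaping.

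*Case 2: $\kappa$ is positive and unbounded.* For large $\kappa$ we have $\Gamma\le H/2$ by (A.7). Hence $y^2\ge H/2$ and $\kappa'^2\ge\kappa^3/2$. It follows that $\kappa$ eventually increases, and reaches infinity at a finite $\sigma$.

Use $x$ as the independent variable and put $(\hat z,\hat g,\hat h)=(z,g,h)/y$. By (A.5)–(A.7) these three functions have bounded derivatives, and

$$\hat z^2+\hat g^2+\hat h^2=1+O(e^{-x}),\qquad 
\hat z_x=\hat h^2-\hat g^2-\tfrac12\hat z\hat g^2+O(e^{-x}). \tag{A.8}$$

The quantity

$$\mathcal M=(4y+z)\,g^{-8/15}h^{-7/15}=(4+\hat z)\,\hat g^{-8/15}\hat h^{-7/15}$$

exceeds 1 for large $x$. Since $(4y+z)_\tau=y^2-z^2+\Gamma-2\Gamma_x$,

$$(\log\mathcal M)_x=-\frac{(1+4\hat z)^2}{15(4+\hat z)}+O(e^{-x}).$$

So $(1+4\hat z)^2$ is integrable. It is also Lipschitz, and therefore $\hat z\to-1/4$. By (A.8), $\hat z_x$ is a Lipschitz function plus $o(1)$, so $\hat z_x\to0$. Now (A.8) gives $\hat g^2\to1/2$ and $\hat h^2\to7/16$. Since $\theta_x=\hat h$, we obtain $\theta\to\infty$ and

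$$\frac{d\log(\rho^3)}{d\theta}=\frac{3\hat z}{\hat h}\to-\frac3{\sqrt7}.$$

The end is spiral. The convergence of magnifications follows by integrating $d\mathbf r=\lambda^{-1}\rho^3e^{i\theta}d\theta$.

*Case 3: $\kappa$ is positive and bounded.* On bounded intervals, $\mathbf u$ and $\mathbf u'$ are bounded and $\rho\ge\lambda/|\mathbf u'|$ is bounded below. As in Case 1, the solution continues to $\sigma=\infty$.

By hypothesis both ends fall under Case 3. Since $V>0$ on $\mathbb R$, equation (A.4) has a positive increasing solution $\psi_+$ and a positive decreasing solution $\psi_-$ [18, Ch. XI, §6]. Both are strictly convex. Write

$$f=c_+\psi_+^2+c_0\psi_+\psi_-+c_-\psi_-^2 .$$

Suppose $c_+\ne0$. As $\sigma\to\infty$ we have $f\sim c_+\psi_+^2$ and $f'\sim2c_+\psi_+\psi_+'$. So $c_+>0$, $f\to\infty$, and eventually $f'>0$. Then

$$\big(|\mathbf u'|^2/f+2\rho\big)'=-|\mathbf u'|^2f'/f^2<0 .$$

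Thus $\rho$ is bounded and $\kappa=f/\rho\to\infty$, a contradiction. Similarly $c_-=0$. Therefore $f=c_0\psi_+\psi_->0$, and (A.2) gives $E=c_0^2(\psi_+'\psi_--\psi_+\psi_-')^2>0$. $\Box$

**Lemma A.2.** *Let a solution on $\mathbb R$ have $E>0$ and $\kappa$ positive and bounded. At both ends of each maximal interval on which $y\neq0$, the functions $x$ and $H$ have finite limits and $y\to0$.*

*Proof.* Only an end at infinity needs an argument, say $\sigma\to+\infty$. There $x$ and $H$ are monotone. If $y<0$, then $H$ decreases. If $y>0$, then $(\log H)_x=g^2/H\le1$ and $x$ is bounded above. In both cases $H$ is bounded. So $\rho'$ is bounded and $\tau=\int d\sigma/\rho\to\infty$.

If $\kappa\to0$, then $\kappa_\tau^2=\kappa^2H-C\kappa+E\to E>0$, which is impossible on an infinite interval of $\tau$. So $x$ has a finite limit. By (A.6), $y^2$ has a limit, and this limit must be zero. $\Box$

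## Appendix B. Bounded orbits: proof of Proposition 1

### Normalization

Take a solution as in Lemma A.1 and set

$$a=g-h,\qquad A=g+h,\qquad b=gh=\lambda e^{x/2},\qquad Q(x)=\Gamma-2b .$$

Define $S\ge0$ by $S^2=z^2+a^2$. Then (A.5) and (A.6) give

$$S^2=y^2+Q,\qquad 2y_\tau=ga-Q_x . \tag{B.1}$$

At a zero of $y$, or at a limit from Lemma A.2, we have $H=\Gamma$ and $Q\ge0$. At least one such zero or limit exists, so $\Gamma>0$ somewhere and $C>0$.

Replacing $\mathbf r(\sigma)$ by $\alpha\,\mathbf r(c\sigma)$ multiplies $C$ by $\alpha^2c^6$ and $E$ by $\alpha^2c^8$. We may therefore assume $C=2$ and $E=1$. Then

$$\Gamma=1-(e^{-x}-1)^2\le1,\qquad Q=2e^{x/2}\big(e^{-3x/2}-\tfrac12e^{-5x/2}-\lambda\big).$$

The function $e^{-3x/2}-\frac12e^{-5x/2}$ has a single critical point, $x=\log\frac56$, where it attains its maximum $\lambda_0$. So $\lambda\le\lambda_0$, and $\{Q\ge0\}$ is a compact interval $[x_-,x_+]$.

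Both $x$ and $H$ are monotone on intervals where $y\ne0$. Lemma A.2 therefore gives, along the whole solution,

$$x_-\le x\le x_+,\qquad H\le1. \tag{B.2}$$

In particular $g,h\le1$, and $(x,y,\ell,z)$ is bounded. Call a bounded solution of (A.5)–(A.6) on $\mathbb R$ a *bounded orbit*. Lemma A.2 and (B.2) hold for every bounded orbit.

If $\lambda=\lambda_0$, then $x$ is constant, $S=0$, and the path is a circle. From now on $\lambda<\lambda_0$, so that $Q_x(x_-)>0>Q_x(x_+)$.

### Existence

For $x_0\in[x_-,x_+]$, solve (A.5) with initial data

$$x=x_0,\qquad y=z=0,\qquad a=\sqrt{Q(x_0)}.$$

These data determine $\ell$ continuously and satisfy (A.6). Outside $[x_-,x_+]$ we have $y^2\ge-Q>0$, so a solution that leaves the interval never returns. The values $x_0$ whose forward solutions leave upward, and those whose solutions leave downward, thus form disjoint relatively open sets. By (B.1) these sets contain $x_+$ and $x_-$ respectively. Hence some $x_0$ belongs to neither.

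On the corresponding solution, $H\le1$ at zeros of $y$, and $|(\log H)_x|\le1$ elsewhere. So $H\le e^{x_+-x_-}$, and the solution is bounded for $\tau\ge0$. Since $x$ and $\ell$ are even in $\tau$, it is a bounded orbit.

### Estimates for a bounded orbit

Passing to a limit of translates gives a bounded orbit that attains the value $\sup x$. At that point $y=0$ and $y_\tau\le0$. Hence $\Gamma_x\ge g^2>0$, so $\sup x<0$. Also, by (B.1),

$$Q_x\ge ga\ge-\sqrt Q\quad\text{at }\sup x .$$

Similarly, at $\inf x$ we have $Q_x\le\sqrt Q$ and $\Gamma_x\le g^2<\Gamma$. The last inequality means $e^{x}>3/4$. These bounds prove $3/4<\kappa<1$. They also show that $x_-<\inf x\le\sup x<x_+$.

Put $w=\sqrt Q\le1$ and $k=w_x$. For $x\le0$ we have $Q_{xx}\le\Gamma_{xx}\le-2$, and so

$$-w\,k_x\ge1+k^2. \tag{B.3}$$

Thus $k$ is decreasing there, and the orbit stays in the compact interval

$$I=\{x\le0:\ Q>0,\ |k|\le\tfrac12\}.$$

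In particular $S>0$. Define $\chi$, $\eta$ and $\varphi$ by

$$y=w\sinh\chi,\quad S=w\cosh\chi,\quad \eta=\tanh\chi,\quad a=S\cos\varphi,\quad z=-S\sin\varphi .$$

We claim that $|\eta|\le1/2$. From (B.1), $S_\tau=\frac12gy\cos\varphi$. So $|S_x|\le1/2$ on a maximal interval where $y\neq0$, and $S=w$ at its ends.

At a point where $k\ge0$, integrate from the end with smaller $x$. On this range $w$ is increasing and $dx\le w\,|dk|$ by (B.3). Therefore

$$S-w\le w\int_0^{1/2}\left(\tfrac12-k\right)dk=\frac w8 .$$

At a point where $k\le0$, integration from the other end gives the same bound. Hence $\cosh\chi\le9/8$ and $\eta^2\le17/81<1/4$, as claimed.

### Uniqueness

We have $a_\tau=Az+gy/2$ and $z_\tau=-Aa$. Together with (B.1), this gives

$$\varphi_\tau=A-\tfrac12g\eta\sin\varphi,\qquad \chi_\tau=\tfrac12g\cos\varphi-kS/w .$$

Set

$$U=\frac SA=\left(\cos^2\varphi+\frac{4b}{S^2}\right)^{-1/2},\qquad D=U\cos\varphi,\qquad \Omega=1-\tfrac14(1+D)\eta\sin\varphi .$$

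Then $|D|<1$, $g/A=(1+D)/2$, $\Omega\ge3/4$ and $\varphi_\tau=A\Omega$. So $\varphi$ increases over all of $\mathbb R$, and

$$x_\varphi=\frac{U\eta}{\Omega},\qquad 
\chi_\varphi=\frac{\frac14(1+D)\cos\varphi-Uk/w}{\Omega}. \tag{B.4}$$

**Lemma B.1.** *System (B.4) has at most one solution that stays in the rectangle $\mathcal R=\{(x,\chi):x\in I,\ |\eta|\le\frac12\}$ for all real $\varphi$.*

*Proof.* Denote the right-hand sides by $\mathcal F_1,\mathcal F_2$. At a point of $\mathcal R$, with $\varphi$ fixed, consider a variation $\delta x=wX$, $\delta\chi=B$. We show that the quadratic form

$$\mathcal Q=\frac\Omega U\left(\delta\chi\,\delta\mathcal F_1+\delta x\,\delta\mathcal F_2\right)$$

is positive definite.

Put $\omega=\delta\log(S/\sqrt b)=\eta B+(k-w/4)X$. Then $\delta U=U(1-D^2)\omega$ and $\delta D=D(1-D^2)\omega$. Differentiation gives

$$\begin{aligned}
\mathcal Q={}&(1-\eta^2)B^2+(k^2-wk_x)X^2\\
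&+(1-D^2)\,\omega\left[\eta B-\left(k-\tfrac w4\cos^2\varphi\right)X\right]\\
&+\frac{\sin\varphi}{4\Omega}\left[(1+D)(1-\eta^2)B+\eta D(1-D^2)\omega\right]
\left[\eta B+\Big(\frac{g\cos\varphi}{2\cosh\chi}-k\Big)X\right].
\end{aligned}$$

By (B.3), the first line is at least $\frac34B^2+(1+2k^2)X^2$.

The second line is $1-D^2$ times

$$\eta^2B^2-\tfrac w4\eta\sin^2\varphi\,XB-\left(k-\tfrac w4\right)\left(k-\tfrac w4\cos^2\varphi\right)X^2 .$$

It is therefore at least $-\frac18|XB|-(2k^2+\frac18)X^2$.

For the third line, note that throughout $\mathcal R$

$$2g=a+\sqrt{a^2+4b}\le\left(w+\sqrt{w^2+4b}\right)\cosh\chi\le2\sqrt{\Gamma}\,\cosh\chi\le2\cosh\chi .$$

Also $|\omega|\le\frac12|B|+\frac34|X|$ and $|D|(1-D^2)<0.4$. So the third line is bounded in absolute value by

$$(0.7|B|+0.05|X|)\,(0.5|B|+|X|).$$

Adding the three estimates gives

$$\mathcal Q\ge0.4B^2-0.85|XB|+0.825X^2 ,$$

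which is positive definite.

Now let $(\Delta x,\Delta\chi)$ be the difference of two solutions in $\mathcal R$, and put $W=\Delta x\,\Delta\chi$. The rectangle is convex and compact. Integrating along the segment between the two solutions gives, for some $c>0$,

$$W_\varphi\ge c\left((\Delta x)^2+(\Delta\chi)^2\right)\ge2c|W| .$$

A nonzero value of $W$ would force exponential growth in one direction of $\varphi$. Since $W$ is bounded, $W\equiv0$, and the first inequality shows that the solutions coincide. $\Box$

The variables $(x,\chi,\varphi)$ determine $(x,y,\ell,z)$. So the bounded orbit is unique up to a shift of $\tau$.

System (B.4) is invariant under $\varphi\mapsto\varphi+2\pi$ and under $(\varphi,\chi)\mapsto(-\varphi,-\chi)$. By uniqueness, $x(\varphi)$ and $\chi(\varphi)$ are $2\pi$-periodic, $x$ is even and $\chi$ is odd. The zeros of $z$ are the points $\varphi\in\pi\mathbb Z$. They are simple, and $y$ vanishes at each of them. By (A.5), $\rho$ and $\kappa$ are even about these points.

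Appendix C uses only these facts about the orbit, and shows that $\pi<2\Theta<2\pi$. A shift by one period thus acts on the curve as a nontrivial rotation, so the curve is bounded. Together with Lemma A.1, this proves Proposition 1. $\Box$

## Appendix C. The turning angle: proof of Proposition 2

Consider a lap on which $\rho$ increases. Both $\rho$ and $f$ are analytic and even about the ends, and $\rho''\ne0$ there. So $f$ is an analytic function of $\rho$ on the closed lap. Define

$$m=-\frac{d\log\kappa}{d\ell}=-\frac yz,\qquad F=\frac{g^2}{h^2},\qquad \xi=\frac{d\ell}{d\theta}=\frac zh .$$

Then

$$F_\ell=(4-m)F,\qquad \xi_\theta=\xi^2+1-F. \tag{C.1}$$

The function $\xi$ is positive inside the lap and vanishes at its ends. Also $F<1$ at the beginning and $F>1$ at the end.

Put $Z=\rho'^2$, so that $Z_\rho=2(\lambda^2\rho^{-3}-f)$. The second equation of (A.1) becomes

$$Zf_{\rho\rho\rho}+\tfrac32Z_\rho f_{\rho\rho}=f_\rho^2+6\lambda^2\rho^{-5}(\rho f_\rho-f). \tag{C.2}$$

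In terms of $m$,

$$f_\rho=\kappa(1-m),\qquad \rho f_{\rho\rho}=-\kappa(m_\ell+m-m^2),\qquad \rho^2f_{\rho\rho\rho}=-\kappa N,$$

where $N=m_{\ell\ell}-3mm_\ell-m(1-m^2)$. With $P(m)=(1-m)(1-4m)$, equation (C.2) reads

$$\xi^2N=3(F-1)m_\ell-F\,P(m)+3m(1+m). \tag{C.3}$$

### Step 1: $0<m<1/4$ inside the lap

The functions $y$ and $f'$ vanish at both ends and satisfy

$$2y_{\tau\tau}=(g^2-\Gamma_{xx})y+2g^2z,\qquad (f')''=4Vf'+2V'f .$$

Inside the lap, $g^2-\Gamma_{xx}>0$, $z>0$ and $V'<0$. So $y$ has no nonnegative interior maximum, and $f'$ has no nonpositive interior minimum. Hence $y<0<f'$, which means $0<m<1$.

Consider the maximum of $m$ on the closed lap. If it is interior, then $m_\ell=0$ and $N\le0$. If it is at an end, then $\xi=0$ and $(F-1)m_\ell\ge0$. In both cases (C.3) gives $FP(m)\ge3m(1+m)>0$. So $m<1/4$.

### Step 2: $N<0$ inside the lap

Put $Y=Z^{5/2}f_{\rho\rho\rho}$. Differentiating (C.2) gives

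$$Y_\rho=5Z^{3/2}\rho^{-6}G,\qquad G=(\rho^6f_\rho+3\lambda^2\rho^2)f_{\rho\rho}-6\lambda^2(\rho f_\rho-f).$$

Furthermore,

$$G_\rho=(\rho^6f_\rho+3\lambda^2\rho^2)f_{\rho\rho\rho}+\rho^5f_{\rho\rho}\,(6f_\rho+\rho f_{\rho\rho}). \tag{C.4}$$

The function $Y$ vanishes at both ends. If $Y\le0$ somewhere inside, it has a nonpositive interior minimum. At that point $f_{\rho\rho\rho}\le0$, $G=0$ and $G_\rho\ge0$.

Since $f_\rho>0$, the equation $G=0$ gives $-2m\kappa<\rho f_{\rho\rho}<0$. Hence $6f_\rho+\rho f_{\rho\rho}>(6-8m)\kappa>0$. Then (C.4) gives $G_\rho<0$, a contradiction. So $f_{\rho\rho\rho}>0$, that is, $N<0$.

### Step 3: an upper barrier for $m$

Put

$$j=\sqrt{15},\qquad \mu=4-j=0.12701\ldots,\qquad K=\frac{6P(\mu)}{5j}=0.1330\ldots,$$

$$s=\frac{\sqrt F-1}{\sqrt F+2}\in\left(-\tfrac12,1\right),\qquad M=\mu+Ks .$$

We claim that $m<M$ inside the lap. By Step 2 and (C.3),

$$(F-1)\big(3m_\ell-P(m)\big)-(m^2-8m+1)<0. \tag{C.5}$$

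At the unique point where $F=1$, this and Step 1 give $m<\mu=M$.

If the claim fails on one side of that point, take the nearest point on that side at which $m=M$. There $(F-1)(m_\ell-M_\ell)\ge0$, and

$$3M_\ell=\tfrac K2(1+2s)(1-s)(j-Ks),\qquad F-1=\frac{3s(2+s)}{(1-s)^2},$$

$$-(M^2-8M+1)=Ks(2j-Ks).$$

So the left side of (C.5) is at least

$$(F-1)\left[\tfrac K2(1+2s)(1-s)(j-Ks)-P(\mu+Ks)+\frac{K(2j-Ks)(1-s)^2}{3(2+s)}\right].$$

By the choice of $K$, the bracket vanishes at $s=0$. It equals $Ks\,\Upsilon(s)$, where

$$\Upsilon(s)=5-8\mu-4Ks+\frac j2(1-2s)+\frac{j(2s-5)}{3(2+s)}-\frac K2(1+2s)(1-s)-\frac{K(1-s)^2}{3(2+s)} .$$

This function is concave on $[-\frac12,1]$, because $\Upsilon_{ss}=2K-6(j+K)/(2+s)^3<0$. Its end values are

$$\Upsilon(-\tfrac12)=5-8\mu+\tfrac32K-\tfrac j3>2.8,\qquad \Upsilon(1)=5-8\mu-4K-\tfrac{5j}6>0.2 .$$

So $\Upsilon>0$. Since $s(F-1)>0$, this contradicts (C.5) and proves the claim.

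### Step 4: the bounds on $\Theta$

For a smooth function $\gamma(\ell)$, put $\psi=\xi\exp\left(-\int(2-\gamma)\,d\ell\right)$. Two differentiations using (C.1) give

$$\psi_{\theta\theta}=\Big[\big(\gamma_\ell-\gamma(1-\gamma)\big)\xi^2-4+mF-3\gamma(F-1)\Big]\psi . \tag{C.6}$$

Let $\theta$ run from $0$ to $\Theta$ along the lap. Then $\psi$ is positive inside and zero at the ends, and

$$\int_0^\Theta\left(\psi_{\theta\theta}+\frac{\pi^2}{\Theta^2}\psi\right)\sin\frac{\pi\theta}{\Theta}\,d\theta=0. \tag{C.7}$$

For $\gamma=0$, the bracket in (C.6) exceeds $-4$. So (C.7) gives $\pi^2/\Theta^2<4$.

For the other bound, choose

$$3\gamma=\frac{FM-\mu}{F-1}=\mu+K\alpha_1\alpha_2,\qquad \alpha_i=\frac{\sqrt F}{\sqrt F+i}\quad(i=1,2).$$

By (C.1) and the inequality of arithmetic and geometric means,

$$3\gamma_\ell=\frac{4-m}{2}K\alpha_1\alpha_2(2-\alpha_1-\alpha_2)\le\frac{16K}{27}<0.08 .$$

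On the other hand,

$$3\gamma(1-\gamma)\ge\mu\left(1-\frac{\mu+K}{3}\right)>0.11 .$$

So the coefficient of $\xi^2$ in (C.6) is negative. By Step 3, $mF-3\gamma(F-1)<\mu$. The bracket is therefore less than $\mu-4=-\sqrt{15}$, and (C.7) gives $\pi^2/\Theta^2>\sqrt{15}$.

### Step 5: continuity and limits

Let $\lambda_i\to\lambda\in(0,\lambda_0)$. The corresponding orbits, started at $\varphi=0$, lie in a common compact set. Every subsequential limit is a bounded orbit for $\lambda$, so they converge by uniqueness. The zeros of $z$ are simple, so $\Theta$ is continuous.

*The limit $\lambda\to0$.* Consider the complex quantity

$$\mathcal Z=(\mathbf u')^2+\kappa\mathbf u^2=\big((z+ih)^2+g^2\big)e^{2i\theta}=S(A-iz)\,e^{i(2\theta-\varphi)} .$$

For constant $\kappa$ this is the classical integral of the harmonic oscillator that fixes the axis of the ellipse. Along a lap its argument changes by $2\Theta-\pi$. From $\mathcal Z_\tau=g^2ye^{2i\theta}$ we get

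$$(\arg\mathcal Z)_x=-\frac{2bgz}{|\mathcal Z|^2}.$$

We have $|\mathcal Z|^2=(z^2+h^2-g^2)^2+4g^2z^2$, so $|\mathcal Z|\ge2g|z|$. Also $|\mathcal Z|\ge SA\ge2w\sqrt b$, and $b\le\lambda$. With (B.3) this gives

$$2\Theta-\pi\le\frac{\sqrt\lambda}{2}\int\frac{|dx|}{w}\le\frac{\sqrt\lambda}{2}\int|dk|\le\frac{\sqrt\lambda}{2}.$$

Hence $\Theta\to\pi/2$.

*The limit $\lambda\to\lambda_0$.* Uniformly along the orbit, $x\to\log\frac56$ and $S\le\frac98w\to0$. So $g^2$ and $h^2$ tend to $g_0^2=12/25$, and $-\Gamma_{xx}\to7g_0^2$. Differentiating (A.5), and using $|y|\le|z|/4$, gives

$$y_{\tau\tau}=g_0^2(4y+z)+o(1)z,\qquad z_{\tau\tau}=-g_0^2(y+4z)+o(1)z .$$

The function $\zeta=z+\mu y$ lies between $z/2$ and $z$ on the lap and satisfies

$$\zeta_{\tau\tau}=-\big(\sqrt{15}\,g_0^2+o(1)\big)\zeta .$$

By Sturm comparison, the duration of the lap in $\tau$ tends to $\pi/(15^{1/4}g_0)$. Since $\theta_\tau=h\to g_0$, we obtain $\Theta\to\pi/15^{1/4}$. $\Box$

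## Appendix D. Optimality: proof of Proposition 3

### Clamped and periodic problems

Regard $v=\dot\sigma$ as a function of $\sigma$, and put $X=v'/v$ and $Y=X'+2X^2$. The jerk of the retimed motion is $v^3[(Y-\kappa)\mathbf u+3X\mathbf u']$. Hence

$$J=\int_0^Tv^5\mathcal L\,d\sigma,\qquad \mathcal L=\rho^2(Y-\kappa)^2+6\rho\rho'X(Y-\kappa)+9|\mathbf u'|^2X^2 .$$

Define

$$\Psi=\tfrac14\rho^2X^3+\rho\rho'X^2-2\kappa\rho^2X+\tfrac25\rho(\rho\kappa'-\kappa\rho'),$$

$$\mathcal P=\left(\rho Y+2\rho'X-\tfrac38\rho X^2\right)^2+\left(8|\mathbf u'|^2-4\rho'^2+7\kappa\rho^2\right)X^2+\tfrac7{64}\rho^2X^4 .$$

Expand, using $X'=Y-2X^2$, the relation $(\rho\rho')'=|\mathbf u'|^2-\kappa\rho^2$, and the first identity in (A.3). The result is

$$v^5\mathcal L=\tfrac C5\,v^5+v^5\mathcal P+(v^5\Psi)' .$$

In the periodic problem the last term integrates to zero. In the clamped problem $v=1$ and $X=0$ at both ends, so its integral does not depend on the timing. The fixed duration gives $\int_0^Tv^{-1}d\sigma=T$. Therefore

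$$J[\sigma]-J[t]=\frac C5\int_0^T\left(v^5+\frac5v-6\right)d\sigma+\int_0^Tv^5\mathcal P\,d\sigma .$$

The first integrand is nonnegative. If $\kappa\ge0$, then $\mathcal P\ge4|\mathbf u'|^2X^2$, and $\mathbf u'$ never vanishes. So for $C\ge0$ the difference is nonnegative. It is zero only when $v$ is constant, and the fixed duration then forces $v=1$. This proves (i).

### Free problem

Take $\sigma=t+\varepsilon\phi(t)$ with $\phi(0)=\phi(T)=0$. Three integrations by parts give

$$\tfrac12\frac{dJ}{d\varepsilon}\Big|_{\varepsilon=0}=\int_0^T\mathbf u''\cdot(\phi\mathbf u)'''\,d\sigma
=\Big[(\rho f'-2\rho'f)\phi'-\rho f\phi''\Big]_0^T-\int_0^T\phi\;\mathbf r'\cdot\mathbf r^{(6)}\,d\sigma .$$

Variations with compact support give (2), in each of the three problems. In the free problem $\phi'$ and $\phi''$ are arbitrary at the ends, so $f=f'=0$ at both ends.

Recall that $f$ is a quadratic form in solutions of (A.4). The conditions at $\sigma=0$ give $f=c\psi^2$, where $\psi(0)=0$ and $\psi'(0)=1$. This solution has no second zero, so $f(T)=0$ forces $c=0$. Hence $\mathbf r'''\equiv0$ and the path is an arc of a parabola. Conversely, on a parabola the power law has zero cost. This proves (ii). $\Box$
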